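# A Short Proof of the Minimax Theorems for Lossy Joint Source-Channel Coding over a Non-symmetrizable AVC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vora and Kulkarni study a zero-sum game in which a team with private randomness sends a memoryless source over a finite non-symmetrizable arbitrarily varying channel (AVC) controlled by a jammer. We give a short, self-contained proof of their minimax theorems. Both values of the game tend to zero below a critical rate and to one above it. In the second order regime both tend to the same Gaussian expression, if the optimal state distribution is unique, the channel dispersion is positive, and certain optimal input distributions have equal dispersion. The last condition is missing from the original statement, which is false without it. We show that under the original assumptions the condition is necessary, so the proof covers every source and channel for which that statement holds.

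## I. Introduction

A control system that runs over a communication link must use short blocks, and may have to do so while the link is jammed. Vora and Kulkarni [1] model this as a zero-sum game whose payoff is the probability of excess distortion. The jammer chooses the channel states. The encoder and decoder may randomize, but they share no randomness. Their problem is therefore nonconvex, and the game need not have a saddle point.

The main results of [1] say that, for a non-symmetrizable channel, the upper and lower values nevertheless have a common limit. The limit is zero below the rate $C/R$ and one above it. Under further assumptions it is a Gaussian probability at distance $\rho/\sqrt n$ from that rate. The proof draws on a linear programming relaxation [2], the AVC code of Kosut and Kliewer [3], the bounds and asymptotic lemmas of Kostina and Verdú [4], and optimization lemmas from [5].

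We assume none of these results. Our tools are the concave-convex minimax theorem, a separating hyperplane, the optimality conditions for the rate-distortion function, and textbook probability. Three observations shorten the argument.

1. To remove shared randomness it is enough to send *one bit* with error at most $1/3$. An explicit code does this, and its analysis is a variance computation.
2. The theorems concern limits, so we may pass to a subsequence on which the opponent's type converges. The ordinary central limit theorem then replaces Berry–Esseen estimates and expansions near the optimum.
3. The opponent may have several best replies with different variances. A small Gaussian perturbation of one's own distribution gives the same bound against all of them.

The second order theorem of [1] needs a correction. Its converse follows [4], where the capacity-achieving input is assumed unique, but no such hypothesis appears in the statement. We use a weaker condition, (D) below, and show that under the assumptions of [1] it cannot be weakened. The first order theorems need no uniqueness. All comparisons are with the July 2019 version of [1]. We do not reproduce its intermediate bounds with explicit remainders.

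Several ingredients are adapted from earlier work and proved again here. The converse inequality is that of [4, Theorem 3]. The removal of shared randomness is Ahlswede's [6]. Lemma V.1 is a weak form of the positivity theorem of Csiszár and Narayan [7]. Pairwise comparison of codewords appears in [7] and [3], and separation arguments for AVCs in [6] and [8]. Lemma V.2 is a weak form of the lossy equipartition property [9], [4]. Our decoder maximizes over state types as in [3] and penalizes late indices in the spirit of [4] and [10]. Polyanskiy [11] used input perturbations of order $n^{-1/2}$ for compound channels, and Lemma VI.2 is a marginal value argument in the manner of Mills [12]. We have not seen the one-bit code or the Gaussian perturbation elsewhere.

In related work, Jose and Kulkarni [13] treat a jammer whose state is constant over the block, and [14] treats unknown channels with shared randomness. Yaguchi and Hayashi [15] found that unequal dispersions give a non-Gaussian limit even without a jammer; see also [16].

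Sections II and III contain the definitions and statements. Sections IV and V bound the two values, and Section VI computes the limits. The Appendix proves the necessity of (D) and is not used in the proofs of the minimax theorems.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. The distributions on $\mathcal X$ form the simplex $\mathcal P(\mathcal X)$. The type of $x\in\mathcal X^n$ is $T_x$, and there are at most $(n+1)^{|\mathcal X|}$ types. We write $G,G'$ for independent standard normal variables, $\Phi=1-\mathsf Q$ for their distribution function, and $\Rightarrow$ for convergence in law.

Let $F_n:\mathbb R\to[0,1]$ be nondecreasing and let $F$ be a continuous distribution function. If $\liminf F_n\ge F$ pointwise, then $F_n\ge F-o(1)$ uniformly, as a finite grid shows. The same holds for upper bounds.

### B. Arbitrarily varying channel

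The channel $W(y|x,\theta)$ is memoryless, with input in $\mathcal X$, state in $\mathcal T$ and output in $\mathcal Y$. Throughout, it is *non-symmetrizable*: there is no kernel $U(\theta|x')$ for which
$$A_U(x,x',y)=\sum_\theta U(\theta|x')W(y|x,\theta)$$
is symmetric in $x,x'$.

Put $W_q=\sum_\theta q(\theta)W(\cdot|\cdot,\theta)$. Let $I(P,q)$ be the mutual information across $W_q$ with input $P$. It is continuous, concave in $P$ and convex in $q$, so
$$C=\max_P\min_q I(P,q)=\min_q\max_P I(P,q).$$
The sets of outer optimizers are $\Pi_X$ and $\Pi_\Theta$. For $P^*\in\Pi_X$ and $q^*\in\Pi_\Theta$ we have $I(P,q^*)\le C\le I(P^*,q)$ for all $P,q$. Also $C>0$, since otherwise $U(\cdot|x')=q^*$ would symmetrize the channel.

### C. Rate distortion function

The source $S=(S_1,\dots,S_k)$ is i.i.d. with law $P_S$. The distortion $d$ takes values in $[0,\infty)$ and is extended to words by averaging. Let $d_{\min}=\mathbb E\min_{\hat s}d(S_1,\hat s)$ and $d_{\max}=\min_{\hat s}\mathbb E\,d(S_1,\hat s)$. Fix a level $D\in(d_{\min},d_{\max})$, so that the rate-distortion function $R=R(D)$ and $\lambda=-R'(D)$ are positive and finite.

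Let $K$ be an optimal test channel, with output law $\pi$. The tilted information is
$$\jmath(s)=-\log\sum_{\hat s}\pi(\hat s)e^{\lambda(D-d(s,\hat s))}.$$
The standard optimality conditions ([17]; see [4, (15)–(17)]) say that $K$ has mean distortion $D$, that $\mathbb E\jmath(S_1)=R$, and that for all $\hat s$,
$$K(\hat s|s)=\pi(\hat s)e^{\jmath(s)+\lambda(D-d(s,\hat s))},\qquad \mathbb E\,e^{\jmath(S_1)+\lambda(D-d(S_1,\hat s))}\le1.\tag{1}$$
We also allow $D=d_{\min}=0<d_{\max}$, reading $e^{\lambda(D-d)}$ as $\mathbb I\{d=0\}$.

Put $J=J(S)=\sum_i\jmath(S_i)$ and $V_{\mathsf S}=\operatorname{Var}\jmath(S_1)$.

### D. Information quantities

The information density is
$$\imath_{P,q}(x;y)=\log\frac{W_q(y|x)}{(PW_q)(y)},$$
taken to be $-\infty$ when $P(x)W_q(y|x)=0$. Its variance under $P\times W_q$ is $V(P,q)$. We extend it additively to words. For every $y\in\mathcal Y^n$,
$$\sum_xP^n(x)e^{\imath_{P,q}(x;y)}\le1.\tag{2}$$
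For a channel input $X$ and output $Y$ of length $n$, write
$$\Lambda_{P,q}=\frac{\imath_{P,q}(X;Y)-nC}{\sqrt n}.$$
When $\Pi_\Theta=\{q^*\}$, both channel dispersions of [1] equal $V_{\mathsf C}=\min_{P\in\Pi_X}V(P,q^*)$.

## III. Problem Formulation

A *stochastic code* consists of a kernel from source words to $\mathcal X^n$ and a kernel from $\mathcal Y^n$ to reproductions $\hat S$. The jammer chooses the law $\mu$ of a state sequence $\Theta\in\mathcal T^n$, drawn independently of the source and the input. The upper and lower values are
$$\overline\nu(k,n)=\min_{\text{code}}\max_\mu\mathbb P(d(S,\hat S)>D),\qquad \underline\nu(k,n)=\max_\mu\min_{\text{code}}\mathbb P(d(S,\hat S)>D),$$
and $\underline\nu\le\overline\nu$. Limits are taken along sequences with $k,n\to\infty$, under the assumptions of Section II.

**Theorem III.1.** If $\lim k/n<C/R$, then $\underline\nu$ and $\overline\nu$ tend to $0$.

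**Theorem III.2.** If $\lim k/n>C/R$, then $\underline\nu$ and $\overline\nu$ tend to $1$.

For the second order theorem, suppose that $\Pi_\Theta=\{q^*\}$. Let $\mathcal X^*$ be the union of the supports of the members of $\Pi_X$, and set
$$\mathcal F=\begin{cases}\{P:\ I(P,q^*)=C,\ P(\mathcal X^*)=1\}&\text{if }V_{\mathsf S}>0,\\ \Pi_X&\text{if }V_{\mathsf S}=0.\end{cases}$$
The equal dispersion condition is
$$V(P,q^*)=V_{\mathsf C}\quad\text{for all }P\in\mathcal F.\tag{D}$$
It holds automatically if $W_{q^*}$ has a unique capacity-achieving input.

**Theorem III.3.** Suppose that $\Pi_\Theta=\{q^*\}$, $V_{\mathsf C}>0$ and (D) holds. Let $\rho\in\mathbb R$ and
$$\frac kn=\frac CR+\frac{\rho+o(1)}{\sqrt n}.\tag{3}$$
Then
$$\lim\underline\nu(k,n)=\lim\overline\nu(k,n)=\mathsf Q\left(\frac{-\rho R}{\sqrt{V_{\mathsf C}+(C/R)V_{\mathsf S}}}\right).\tag{4}$$

In [1] the information density at $q^*$ is also assumed to be defined and less than infinity, almost surely, under every state distribution. In particular its denominator does not vanish:
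$$PW_q\ll PW_{q^*}\quad\text{for all }P\in\Pi_X\text{ and all }q.\tag{5}$$
We use this only to show that (D) costs no generality.

**Proposition III.4.** Suppose that $\Pi_\Theta=\{q^*\}$, $V_{\mathsf C}>0$ and (5) holds. If (4) holds along one sequence (3) with $\rho>0$, then (D) holds.

## IV. Lower Bound on the Maximin Value

From now on $\gamma=n^{1/4}$ and $Z_n=(J-\gamma-nC)/\sqrt n$.

**Theorem IV.1.** Let the jammer draw $q\in\mathcal P(\mathcal T)$ in any way, and then draw the states i.i.d. from $q$. Put $F_n(a)=\min_x\mathbb P(\Lambda_{T_x,q}\le a\mid X=x)$. Then
$$\underline\nu(k,n)\ge\mathbb EF_n(Z_n)-(n+1)^{|\mathcal X|}e^{-\gamma}.$$

*Proof.* Fix a code and a value of $q$. Let $\bar Q=\sum_P(PW_q)^n$, summed over input types. On the event $\Lambda_{T_X,q}\le Z_n$ we have $W_q^n(Y|X)\le e^{J-\gamma}\bar Q(Y)$. The right side does not involve $X$, so the encoder sums out. The probability that this event occurs together with $d(S,\hat S)\le D$ is thus at most
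$$e^{-\gamma}\sum_{y,\hat s}\bar Q(y)\,Q_{\hat S|Y}(\hat s|y)\sum_sP_S^k(s)e^{J(s)}\,\mathbb I\{d(s,\hat s)\le D\},$$
where $Q_{\hat S|Y}$ is the decoder. The indicator is at most $\prod_ie^{\lambda(D-d(s_i,\hat s_i))}$, so the inner sum is at most $1$ by (1). Hence the error probability is at least $\mathbb P(\Lambda_{T_X,q}\le Z_n\mid q)-(n+1)^{|\mathcal X|}e^{-\gamma}$. Average over $q$ and condition on $(S,X)$. ∎

## V. Upper Bound on the Minimax Value

We build a code for one bit and a joint source-channel code with shared randomness. The first is then used to transmit the randomness of the second.

### A. A channel code for one bit

**Lemma V.1.** There is a stochastic code that conveys one bit with error at most $1/3$, for each value of the bit and each state sequence.

*Proof.* The arrays $A_U$ form a compact convex set disjoint from the subspace of symmetric arrays. So there is an array $g$ orthogonal to that subspace with $\langle g,A_U\rangle>0$ for all $U$. Orthogonality means that $g(x,x',y)=-g(x',x,y)$. Scale so that $|g|\le1$, and define
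$$\varphi(x,x',\theta)=\sum_yW(y|x,\theta)g(x,x',y),\qquad \bar\varphi(x',\theta)=\frac1{|\mathcal X|}\sum_x\varphi(x,x',\theta).$$
Letting $U$ select a minimizing state for each $x'$ gives
$$c:=\frac1{|\mathcal X|}\sum_{x'}\min_\theta\bar\varphi(x',\theta)>0.$$

*The code.* Use the channel once for each pair $(u,v)\in\mathcal X^L\times\mathcal X^L$, and write $\mathbb E_{u,v}$ for the average over pairs. The encoder privately picks $i\in\{1,\dots,L\}$ uniformly. At use $(u,v)$ it sends $u_i$ if the bit is $0$, and $v_i$ if the bit is $1$. The decoder forms the matrix
$$\Gamma_{ij}=\mathbb E_{u,v}\,g(u_i,v_j,Y_{u,v}),$$
and outputs $0$ exactly when some row has only positive entries.

*The error.* Fix the states $\theta_{u,v}$ and let the bit be $0$. If $i$ is picked, then $\Gamma_{ij}$ has mean $\mathbb E_{u,v}\varphi(u_i,v_j,\theta_{u,v})$ and variance at most $|\mathcal X|^{-2L}$. Let $\mathcal B$ be the set of $i$ for which this mean is below $c/2$ for some $j=j(i)$. Since $\mathbb E_{u,v}\bar\varphi(v_j,\theta_{u,v})\ge c$ for every $j$,
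$$\begin{aligned}\frac c2|\mathcal B|&\le\mathbb E_{u,v}\sum_{i\in\mathcal B}\big[\bar\varphi(v_{j(i)},\theta_{u,v})-\varphi(u_i,v_{j(i)},\theta_{u,v})\big]\\&\le\sum_{\theta\in\mathcal T}\mathbb E_{u,v}\Big|\sum_{i\in\mathcal B}\big[\bar\varphi(v_{j(i)},\theta)-\varphi(u_i,v_{j(i)},\theta)\big]\Big|\le|\mathcal T|\sqrt{|\mathcal B|}.\end{aligned}$$
The last step holds because, for fixed $\theta$ and $v$ and uniform $u$, the summands are independent and centered with variance at most $1$. Thus $|\mathcal B|\le4|\mathcal T|^2/c^2$.

Apply Chebyshev's inequality for $i\notin\mathcal B$. The chosen row fails to be positive with probability at most
$$\frac{4|\mathcal T|^2}{c^2L}+\frac{4L}{c^2|\mathcal X|^{2L}}.$$
As $|\mathcal X|\ge2$, this is below $1/3$ for large $L$. If the bit is $1$, antisymmetry gives the same bound for the chosen column failing to be negative. A negative column excludes a positive row. ∎

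### B. Random joint source-channel code

Draw reproduction words $\hat S(1),\hat S(2),\dots$ independently from $\pi^k$. Let $M\le\infty$ be the first index with $d(S,\hat S(M))\le D$.

**Lemma V.2.** $(\log M-J)^+/\sqrt k\to0$ in probability.

*Proof.* Given $S$, the index $M$ is geometric with parameter $\beta=\pi^k\{\hat s:d(S,\hat s)\le D\}$. So $M\le k/\beta$ except with probability at most $1/k$. If $D=0$, then $\beta=e^{-J}$ and we are done.

Otherwise pass $S$ through $K^k$ to obtain $S'$, and put $\Delta=\sum_i(d(S_i,S_i')-D)$. By (1), for any $\varepsilon>0$,
$$\beta=e^{-J}\,\mathbb E\big[e^{\lambda\Delta}\mathbb I\{\Delta\le0\}\mid S\big]\ge e^{-J-\lambda\varepsilon\sqrt k}\alpha,\qquad \alpha:=\mathbb P(-\varepsilon\sqrt k\le\Delta\le0\mid S).$$
The number $\kappa=\mathbb E\operatorname{Var}(d(S_1,S_1')\mid S_1)$ is positive. Otherwise $d(s,\cdot)$ would be constant on the support of $\pi$ for almost every $s$, which gives $K(\cdot|s)=\pi$ and $R=0$.

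For almost every source sequence, $\Delta$ is conditionally a sum of independent bounded terms with total variance $k(\kappa+o(1))$. The central limit theorem, which is uniform over intervals, gives $\alpha=f(m_k)+o(1)$ almost surely, where
$$m_k=\mathbb E[\Delta\mid S]/\sqrt k,\qquad f(m)=\mathbb P(-\varepsilon\le m+\sqrt\kappa\,G\le0).$$
The function $f$ is positive and continuous, and $m_k$ has mean zero and bounded variance. Hence $\mathbb P(\alpha<1/k)\to0$. With probability tending to one, $\log M\le J+\lambda\varepsilon\sqrt k+2\log k$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

Put $a_m=(\log m+\gamma-nC)/\sqrt n$ and $Z_n'=\max\{a_M,Z_n\}$. If $k=O(n)$, the lemma gives
$$Z_n'-Z_n\to0\quad\text{in probability}.\tag{6}$$

A *random code* is a distribution on deterministic codes whose outcome is known to the team but not to the jammer.

**Theorem V.3.** Let $k=O(n)$, and let $P_m\in\mathcal P(\mathcal X)$ for $1\le m\le\infty$. There is a random code whose error at each $\theta\in\mathcal T^n$ is at most
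$$\mathbb P(\Lambda_{P_M,T_\theta}<a_M)+o(1).$$
Here $X\sim P_M^n$ given $(S,M)$, and the $o(1)$ is uniform in $\theta$ and $(P_m)$.

*Proof.* Draw independent channel words $X(m)\sim P_m^n$ and send $X(M)$. The decoder finds the least $m\le2^{n^2}$ such that
$$\imath_{P_m,q}(X(m);Y)\ge\log m+\gamma\quad\text{for some state type }q,$$
and outputs $\hat S(m)$. If there is no such $m$, its output is arbitrary.

Given $M\ne m$, the word $X(m)$ is independent of $Y$. By (2) and Markov's inequality it passes the test with probability at most $(n+1)^{|\mathcal T|}e^{-\gamma}/m$. These probabilities sum to at most $(1+n^2)(n+1)^{|\mathcal T|}e^{-\gamma}=o(1)$. Also $\mathbb P(M>2^{n^2})=o(1)$, by Lemma V.2 and $J=O(n)$. Finally, the true word passes the test whenever $\Lambda_{P_M,T_\theta}\ge a_M$. ∎

Outside the Appendix, all the $P_m$ will be equal.

### C. Stochastic code and upper bound

Let $\nu_{\rm r}(k,n)$ be the least worst-case error of a random code.

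**Theorem V.4.** There is $n'=n-O(\log^2n)$ such that $\overline\nu(k,n)\le\nu_{\rm r}(k,n')+o(1)$, uniformly in $k$.

*Proof.* Let $B=\lceil2\log_2n\rceil$. To send $B$ bits, repeat the code of Lemma V.1 independently $\lceil18\log n\rceil$ times for each bit, and take majorities. For fixed states the repetitions are independent. By Hoeffding's inequality, some bit is wrong with probability at most $B/n$. This header takes $O(\log^2n)$ channel uses. Let $n'$ be the number that remain.

Draw $2^B\ge n^2$ independent samples from an optimal random code of length $n'$. At a given state sequence, their average error exceeds $\nu_{\rm r}(k,n')+n^{-1/4}$ with probability at most $e^{-2n^{3/2}}$, again by Hoeffding's inequality. There are at most $|\mathcal T|^n$ state sequences, so for large $n$ some choice of samples is good for all of them.

The encoder privately picks one of these codes uniformly, announces its index in the header, and uses it. The error is at most $\nu_{\rm r}(k,n')+n^{-1/4}+B/n$. ∎

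## VI. Asymptotics and Minimax Theorems

The two bounds involve $\Lambda_{P,q}$ in two situations:

- **(A)** the state sequence is fixed, of type $q$, and $X\sim P^n$;
- **(B)** the input is fixed, of type $P$, and $\Theta\sim q^n$.

**Lemma VI.1.** In both situations $\Lambda_{P,q}=\sqrt n\,(I(P,q)-C)+\xi$, where $\mathbb E\xi=0$ and $\mathbb E\xi^2\le c_0$ for a constant $c_0$ depending only on the alphabets.

If $(P,q)\to(P_0,q_0)$ as $n\to\infty$, then $\xi\Rightarrow\mathcal N(0,V_0)$. Here $V_0$ is the expected conditional variance of the single-letter density $\imath_{P_0,q_0}$, given the state in (A) and given the input in (B). It equals $V(P_0,q_0)$ if $q_0$ minimizes $I(P_0,\cdot)$ in (A), or if $P_0$ maximizes $I(\cdot,q_0)$ in (B).

*Proof.* The triples $(X_i,\Theta_i,Y_i)$ are independent, and the average of their laws is $p(x,\theta,y)=P(x)q(\theta)W(y|x,\theta)$. This gives the mean. Where $p>0$ we have $p\le e^{\imath_{P,q}}\le1/p$, so
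$$p\,|\imath_{P,q}|^r\le p\log^r(1/p),\qquad r=1,2,3.$$
The right side is bounded and vanishes as $p\to0$. Hence $\mathbb E\xi^2$ is bounded, and the third absolute moments of the $n$ summands of $\xi$ total $O(n^{-1/2})$. It also follows that each $p\,\imath_{P,q}^r$ is continuous in $(P,q)$.

Now $\mathbb E\xi^2=\sum_zp(z)\operatorname{Var}(\imath_{P,q}\mid z)$, where $z$ is the state in (A) and the input in (B). Terms whose limiting weight is positive converge by continuity. The others tend to zero by the displayed bound. Lyapunov's theorem gives the limit, and Chebyshev's inequality does so when $V_0=0$.

Finally, a distribution can be moved slightly both towards and away from a point mass at any $z$ in its support. The derivative of $I$ in that direction is $\mathbb E[\imath\mid z]-I$. At an optimizer it vanishes, so conditioning on $z$ does not reduce the variance. ∎

The next lemma lets either player add an affine term to the mean of $\Lambda$. If $P^*$ and $q^*$ are the only best replies to each other, it can be skipped by taking $\ell=0$, $P_{n,t}=P^*$ and $q_{n,t}=q^*$ below.

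**Lemma VI.2.** Fix $P^*\in\Pi_X$ and $q^*\in\Pi_\Theta$.

(a) Let $\ell$ be affine on $\mathcal P(\mathcal T)$ and zero on $\Pi_\Theta$. There are distributions $P_{n,t}$, measurable in $t\in\mathbb R$, such that for each $t$ we have $P_{n,t}\to P^*$ and
$$\sqrt n\,(I(P_{n,t},q)-C)\ge t\ell(q)-o(1)\quad\text{uniformly in }q.$$

(b) Let $\ell$ be affine on $\mathcal P(\mathcal X)$ and zero on $\Pi_X$. There are likewise $q_{n,t}\to q^*$ with
$$\sqrt n\,(I(P,q_{n,t})-C)\le t\ell(P)+o(1)\quad\text{uniformly in }P.$$

*Proof.* Let $\delta=n^{-1/4}$, and let $(P_n^+,q_n)$ be a saddle point of $I(P,q)-\delta\ell(q)$. Its value is $\max_PI(P,q_n)-\delta\ell(q_n)$, which is at most $C$ by comparison with $q^*$. So every limit point of $q_n$ lies in $\Pi_\Theta$, and $\ell(q_n)\to0$. The value is also at least $C-\delta\ell(q_n)$. Therefore
$$I(P_n^+,q)\ge C+\delta\big(\ell(q)-o(1)\big)\quad\text{for all }q.$$
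Define $P_n^-$ in the same way from $-\ell$. If $|t|\delta\le1$, put $P_{n,t}=(1-|t|\delta)P^*+|t|\delta P_n^{\pm}$, with the sign of $t$. Otherwise put $P_{n,t}=P^*$. Concavity in $P$ gives (a). Part (b) is the same argument for $-I$ with the players exchanged. ∎

We shall choose $t$ at random. Let $\sigma>0$, $b\in\mathbb R$ and $t=(\sigma G-b)/(2\sigma^2)$. For every number $\ell\ge-\sigma^2$,
$$t\ell+\sqrt{\sigma^2+\ell}\;G'-b\ \overset{\text{law}}{=}\ \Big(1+\frac{\ell}{2\sigma^2}\Big)(\sigma G-b),\tag{7}$$
since both sides are Gaussian with the same mean and variance. The factor on the right is at least $1/2$. So the left side has no atom at zero and is negative with probability $\Phi(b/\sigma)$, whatever $\ell$ is.

### A. Asymptotics of the upper bound

**Theorem VI.3.** Let $\Pi_\Theta=\{q^*\}$ and $P^*\in\Pi_X$. Let $\zeta_n\Rightarrow\mathcal N(b,\tau^2)$, where $\tau\ge0$ and $\sigma^2:=V(P^*,q^*)+\tau^2>0$. There are random input distributions $P_n$ such that, in situation (A) with $\zeta_n$ independent of $(P_n,X,Y)$,
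$$\limsup\max_\theta\mathbb P(\Lambda_{P_n,T_\theta}<\zeta_n)\le\Phi(b/\sigma).$$

*Proof.* Let $\mathcal R=\{q:I(P^*,q)=C\}$ be the convex set of best replies to $P^*$. If $\bar q$ is a proper mixture of $q,q'\in\mathcal R$, equality holds in the log-sum inequality that proves the convexity of $I(P^*,\cdot)$. Hence $\imath_{P^*,q}$ and $\imath_{P^*,q'}$ agree with $\imath_{P^*,\bar q}$ wherever they are finite. It follows that $V(P^*,q)=\mathbb E\,\imath_{P^*,q}^2-C^2$ is affine on $\mathcal R$.

Let $\ell$ be an affine function equal to $V(P^*,q)-V(P^*,q^*)$ on $\mathcal R$. Take $P_n=P_{n,t}$ from Lemma VI.2(a), with $t$ as in (7).

It suffices to consider a subsequence along which the types of the maximizing $\theta$ converge to some $q$. If $q\notin\mathcal R$, then for each $t$ the mean of $\Lambda$ tends to $+\infty$, and the probability tends to $0$. If $q\in\mathcal R$, then for each $t$,
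$$\Lambda-\zeta_n\ge t\ell(q)+\xi-\zeta_n-o(1),\qquad \xi-\zeta_n\Rightarrow\mathcal N\big(-b,\sigma^2+\ell(q)\big).$$
After averaging over $t$, the lower bound converges in law to the left side of (7). ∎

### B. Asymptotics of the lower bound

Along (3), the central limit theorem gives
$$Z_n\Rightarrow\mathcal N(b,\tau^2),\qquad b=\rho R,\quad\tau^2=(C/R)V_{\mathsf S}.\tag{8}$$
With $\sigma^2=V_{\mathsf C}+\tau^2$, the right side of (4) is $\Phi(b/\sigma)$.

**Theorem VI.4.** Under the hypotheses of Theorem III.3, $\liminf\underline\nu\ge\Phi(b/\sigma)$.

*Proof.* *Case $V_{\mathsf S}>0$.* Apply Lemma VI.2(b) to $\ell(P)=-P(\mathcal X\setminus\mathcal X^*)$. Let $t_n\to\infty$ so slowly that $q_{n,t_n}\to q^*$ and the error term of the lemma still tends to zero. Use $q=q_{n,t_n}$ in Theorem IV.1.

Fix $a$, and consider a subsequence along which the types of the words attaining $F_n(a)$ converge to some $P$. If $P\notin\mathcal F$, then $I(P,q^*)<C$ or $\ell(P)<0$. In either case the mean of $\Lambda$ tends to $-\infty$, and $F_n(a)\to1$. If $P\in\mathcal F$, the mean is at most $o(1)$, and $\xi\Rightarrow\mathcal N(0,V_{\mathsf C})$ by (D).

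Thus $F_n(a)\ge\Phi(a/\sqrt{V_{\mathsf C}})-o(1)$ for each $a$, and hence uniformly. By (8),
$$\liminf\underline\nu\ge\mathbb E\,\Phi\big((b+\tau G)/\sqrt{V_{\mathsf C}}\big)=\Phi(b/\sigma).$$

*Case $V_{\mathsf S}=0$.* Now $Z_n$ is deterministic and tends to $b$, and the argument mirrors Theorem VI.3. All $P$ with $I(P,q^*)=C$ have the same output law, by strict concavity of entropy. So $V(P,q^*)-V_{\mathsf C}$ agrees on this set with an affine function $\ell$, which is zero on $\Pi_X$ by (D). Use $q=q_{n,t}$ in Theorem IV.1, with $t$ as in (7).

Let the types of the words attaining $F_n(Z_n)$ converge to $P$ along a subsequence. If $I(P,q^*)<C$, then $F_n(Z_n)\to1$. Otherwise, for each $t$,
$$\Lambda-Z_n\le t\ell(P)+\xi-b+o(1),\qquad\xi\Rightarrow\mathcal N(0,\sigma^2+\ell(P)),$$
and (7) gives $\liminf F_n(Z_n)\ge\Phi(b/\sigma)$. ∎

### C. Proof of the minimax theorems

Replacing $n$ by $n-O(\log^2n)$ changes neither $\lim k/n$ nor (3). By Theorem V.4, it therefore suffices to prove the upper bounds for $\nu_{\rm r}$.

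*Proof of Theorem III.1.* Take every $P_m$ equal to one $P^*\in\Pi_X$ in Theorem V.3. For every state sequence, $\Lambda$ has nonnegative mean and variance at most $c_0$. By the law of large numbers and (6), $a_M\le Z_n'\to-\infty$ in probability. Chebyshev's inequality gives $\nu_{\rm r}\to0$. ∎

*Proof of Theorem III.2.* Take a fixed $q\in\Pi_\Theta$ in Theorem IV.1. For every input, $\Lambda$ has nonpositive mean, so $F_n(a)\ge1-c_0/a^2$ for $a>0$. Since $Z_n\to+\infty$ in probability, $\underline\nu\to1$. ∎

*Proof of Theorem III.3.* Let $P^*\in\Pi_X$. By (6) and (8), Theorem VI.3 applies with $\zeta_n=Z_n'$. Include its random input distribution in the shared randomness, and use it for every $m$ in Theorem V.3. Then $(X,Y)$ is independent of $(S,M)$, and $a_M\le Z_n'$ gives
$$\limsup\overline\nu\le\Phi\left(\frac{\rho R}{\sqrt{V(P^*,q^*)+\tau^2}}\right).\tag{9}$$
Choose $P^*$ attaining $V_{\mathsf C}$, and combine this with Theorem VI.4 and $\underline\nu\le\overline\nu$. ∎

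### D. Unequal dispersions

The proof of (9) did not use (D). So if some $P^*\in\Pi_X$ has $V(P^*,q^*)>V_{\mathsf C}>0$, then (4) fails for every $\rho>0$.

This happens even with a single state. Let the input $(a,e)\in\mathbb Z_5\times\{0,1\}$ produce the output $a+N_e$, where
$$N_0\sim(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0),\qquad N_1\sim(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18).$$
Both noises have entropy $\log4$. Their self-informations have variances $0$ and $\log^22$. Use this channel in parallel with a binary symmetric channel of dispersion $V_1>0$.

Every capacity-achieving input has uniform output, and so has variance at least $V_1$. Fixing $e$ and making the other inputs uniform achieves capacity, with variance $V_1+e\log^22$. Thus $V_{\mathsf C}=V_1$. The channel meets the assumptions of [1], yet (4) fails for $\rho>0$.

## VII. Conclusion

For a non-symmetrizable AVC, the minimax theorems follow from two threshold bounds and a central limit theorem. Private randomness replaces shared randomness at a cost of $O(\log^2n)$ channel uses, which is negligible at second order. Under the standing assumptions of [1], the Gaussian formula holds for all $\rho$ exactly when (D) holds.

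## Appendix

*Proof of Proposition III.4.* If $V_{\mathsf S}=0$, the claim was proved in Section VI-D. Let $V_{\mathsf S}>0$. Draw $\Theta$ from a maximin strategy for $(k,n)$, and define
$$H_n(a)=\inf_P\mathbb P(\Lambda_{P,T_\Theta}<a),\qquad H(a)=\Phi(a/\sqrt{V_{\mathsf C}}),$$
where $X\sim P^n$ is independent of $\Theta$. Put $H_n(\infty)=1$.

*Step 1: $H_n\to H$.* Theorem VI.3 with $\zeta_n=a$ gives $H_n\le H+o(1)$, uniformly by monotonicity. In Theorem V.3, choose $P_m$ to attain $H_n(a_m)$ within $1/n$. No code has error below $\underline\nu$ against a maximin strategy, so
$$\underline\nu\le\mathbb EH_n(Z_n')+o(1).$$
Suppose that $H_n(a)\le H(a)-2\varepsilon$ along a subsequence. Then $H_n\le H-\varepsilon$ on a fixed interval to the left of $a$. Since $\tau>0$, the limit law of $Z_n'$ gives this interval positive probability. Hence $\liminf\underline\nu<\mathbb EH(b+\tau G)=\Phi(b/\sigma)$, contrary to (4).

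*Step 2: $T_\Theta\to q^*$ in probability.* Let $\ell$ be affine with $\ell(q^*)=0$. Fix $\varepsilon>0$ and $a\ge\sqrt{2c_0}$, and use $P_{n,t}$ from Lemma VI.2 with $t=3a/\varepsilon$. For large $n$, the conditional mean of $\Lambda$ is at least $2a$ whenever $\ell(T_\Theta)\ge\varepsilon$. By Chebyshev's inequality,
$$\tfrac12\,\mathbb P(\ell(T_\Theta)\ge\varepsilon)\le1-H_n(a).$$
Let $n\to\infty$ and then $a\to\infty$. The choices $\ell(q)=\pm(q(\theta)-q^*(\theta))$ give the claim.

*Step 3: perturbing the input.* Choose $P^*\in\Pi_X$ with support $\mathcal X^*$, which is possible by convexity. Let $P\in\mathcal F$ and $P_\eta=P^*+\eta(P-P^*)$. For small $|\eta|$ this is a distribution with the same support as $P^*$ and the same output law under $W_{q^*}$. So $\imath^*:=\imath_{P_\eta,q^*}$ does not depend on $\eta$.

Write $\mathbb E_{P,q}$ for expectation under $P\times W_q$. By (5), the one-sided derivative of $I(P^*,\cdot)$ at $q^*$ towards $q$ is $\mathbb E_{P^*,q}\imath^*-C$. It is nonnegative, so $\imath^*$ is almost surely finite for inputs in $\mathcal X^*$ and all states. Put $w(q)=\mathbb E_{P,q}\imath^*-\mathbb E_{P^*,q}\imath^*$. By (2) and Jensen's inequality,
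$$I(P_\eta,q)\ge\mathbb E_{P_\eta,q}\imath^*\ge C+\eta w(q).\tag{10}$$
For a state in the support of $q^*$, the conditional mean of $\imath^*$ under $P_\eta$ is $C+O(\eta)$. Hence the limiting variance in Lemma VI.1(A) at $(P_\eta,q^*)$ is
$$V_\eta=(1-\eta)V(P^*,q^*)+\eta V(P,q^*)+O(\eta^2).\tag{11}$$

*Step 4: comparing tails.* Pass to a subsequence along which $\sqrt n\,w(T_\Theta)$ converges in law to some $\omega$ with values in $[-\infty,\infty]$. Use the input $P_\eta$ with small $\eta\ne0$. By Step 2 and Lemma VI.1, the conditional law of $\xi$ given $\Theta$ converges in probability to $\mathcal N(0,V_\eta)$. So (10) and Step 1 give
$$\mathbb P\big(\eta\omega+\sqrt{V_\eta}\,G>a\big)\le1-H(a)\quad\text{for all }a,$$
with $G$ independent of $\omega$. Integrating the tails,
$$\mathbb Ee^{r\eta\omega}\le e^{r^2(V_{\mathsf C}-V_\eta)/2}\quad\text{for all }r>0.$$
Both signs of $\eta$ are allowed, so $\omega$ is finite and integrable. Jensen's inequality gives $\eta\,\mathbb E\omega\le r(V_{\mathsf C}-V_\eta)/2$. Letting $r\to0$ with both signs shows that $\mathbb E\omega=0$. Therefore $V_\eta\le V_{\mathsf C}$ for all small $\eta\ne0$.

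Since $V(P^*,q^*)\ge V_{\mathsf C}$, equation (11) now forces $V(P^*,q^*)=V_{\mathsf C}$ and a vanishing linear term. Thus $V(P,q^*)=V_{\mathsf C}$. ∎
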